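# Sampling Can Be Slower Than Weighting: Optimal Rates on Unseen Data for Counterfactual Learning to Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual Learning to Rank (LTR) removes the bias of a click log with Inverse Propensity Scoring (IPS). A stochastic optimizer can apply the IPS weights by scaling its gradients, or by drawing clicks in proportion to their weights. Jagerman and de Rijke showed that the second option, CounterSample, has the better convergence guarantee on the log. We show that the comparison reverses on unseen data, and that no choice of optimizer prevents this.

For convex Lipschitz losses we determine the minimax excess risk of both mechanisms, up to a logarithmic factor. Let $V$ be the second moment of the normalized weights. Weighting reaches error $\varepsilon$ with $O(V/\varepsilon^2)$ clicks and steps. With IPS-proportional sampling, **every** optimizer needs either $\tilde\Omega(V/\varepsilon^3)$ clicks or $\tilde\Omega(1/\varepsilon^4)$ steps, and this is tight. Sampling the light clicks and weighting the heavy ones attains the optimal $O(V/\varepsilon^2)$ clicks and $O(1/\varepsilon^2)$ gradient evaluations together.

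## 1 Introduction

Clicks are plentiful, but users rarely examine low-ranked items. Counterfactual LTR corrects for this by giving each click a weight inversely proportional to its probability of being observed [11]. The resulting objective is usually minimized with Stochastic Gradient Descent (SGD).

Large weights make the gradients noisy. Jagerman and de Rijke [10] therefore proposed to move the weights from the gradient into the sampling distribution. Their convergence bound depends on the average weight $\bar M$ instead of the largest weight $M$. They also hypothesized that a slowdown is unavoidable as long as gradients are scaled, and they tested this across optimizers and batch sizes.

Those bounds concern the objective on the log, whereas a ranker is judged on new queries. The difference matters here because proportional sampling revisits heavy clicks long before it has seen most of the log. One might hope that a better optimizer can absorb these repetitions through averaging, regularization or added noise. We prove that none can.

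Consider a log of $n$ clicks and a budget of $T$ gradient evaluations, and let $N=n/V$ be the effective sample size. We obtain the following minimax rates.

| Access to the log | Minimax excess risk |
|---|---|
| IPS-weighted gradients | $\Theta\big(\min\{1,\;N^{-1/2}+\sqrt{V/T}\}\big)$ |
| IPS-proportional sampling | $\tilde\Theta\big(N^{-1/2}+T^{-1/2}+\min\{N^{-1/3},T^{-1/4}\}\big)$ |
| Unrestricted | $\Theta\big(N^{-1/2}+T^{-1/2}\big)$ |

Our contributions are:

- We prove a lower bound for all randomized optimizers that receive IPS-proportional samples (Theorem 4). This is our main result. To our knowledge, it is the first algorithm-independent lower bound that separates resampling from reweighting in favor of reweighting.
- We show that a suitably tuned CounterSample matches this bound (Theorem 3).
- We give the optimal rates for weighting and for unrestricted access (Theorems 1, 2 and 5). These follow from standard techniques and complete the comparison.

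Section 2 covers related work and Section 3 sets up the problem. Section 4 treats weighting, Section 5 treats sampling, and Section 6 combines the two. Section 7 concludes.

## 2 Related work

### 2.1 Sampling versus weighting

Besides [10], An et al. [3] argue that resampling is preferable because it gives more stable SGD dynamics. Zadrozny et al. [20] observe that sampling with replacement can overfit through duplicates, and they use rejection sampling instead. Cortes et al. [7] bound the error of importance weighting through the second moment of the weights. None of these works gives a lower bound over all optimizers.

### 2.2 Generalization of gradient methods

In stochastic convex optimization, an empirical risk minimizer can overfit [9, 16], and so can gradient descent [2]. On unweighted data, SGD with replacement is optimal for $n$ steps [13], but it can overfit after $O(n\log n)$ steps [17]. These SGD results concern one algorithm, and an optimizer that stops early avoids the problem.

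The closest result is by Amir et al. [1], who show that every *full-batch* method needs $\Omega(1/\varepsilon^4)$ steps. Their argument relies on each gradient depending on the whole sample. Our optimizer receives single-click gradients, the kind of access that escapes their bound.

We borrow three ideas:

- hiding the optimum behind directions that only unseen data penalize [1];
- recording past examples in the iterate [13, 17];
- confining an arbitrary algorithm to a span by a random embedding [15, 19].

The new difficulty is that the optimizer may try to recognize some clicks and hold them out. Our construction prevents this, and it forces ever lighter clicks to be memorized in turn. Oracles that hide the drawn index were studied for optimization error in [4].

## 3 Background

### 3.1 Learning from biased clicks

Let $\mathcal Z$ be a finite set of possible clicks, each consisting of a query, its candidates and a relevant item. Let $Q$ be the distribution of clicks when every item is examined. Each $z$ has a loss $f(\cdot\,;z)$ on $\mathbb R^d$ and a fixed choice of subgradient $\nabla f(\cdot\,;z)$. The *risk* is

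$$R(w)=\mathbb E_{z\sim Q}\,f(w;z).$$

As in [10], the losses are convex and $G$-Lipschitz, and $R$ has a minimizer $w^*$ with $\|w^*\|\le B$. All bounds scale with $BG$, so we take $B=G=1$. The *excess risk* of an output $\hat w$ is $\mathbb E R(\hat w)-R(w^*)$.

Each $z$ has a known propensity $p(z)\in(0,1]$. The log consists of $n$ independent clicks $z_1,\dots,z_n$ drawn from $P(z)\propto p(z)Q(z)$. The normalized IPS weight is

$$\rho(z)=\frac{1/p(z)}{\mathbb E_P[1/p]}=\frac{Q(z)}{P(z)},\qquad \rho_i=\rho(z_i).$$

We assume $\mathbb E_P\,\rho^2\le V$, where $n\ge V\ge2$, and write $N=n/V$ [12]. The second moment is at most $\max\rho$, the population analogue of $M/\bar M$.

### 3.2 Weighting and sampling as oracles

The two algorithms of [10] access the log as follows. Given a point $w$:

- the **weighting oracle** draws $i$ uniformly and returns $\rho_i f(w;z_i)$ and $\rho_i\nabla f(w;z_i)$;
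- the **sampling oracle** draws $i$ with probability $a_i=\rho_i/S$, where $S=\sum_j\rho_j$, and returns $f(w;z_i)$ and $\nabla f(w;z_i)$.

An *optimizer* is any randomized procedure that calls an oracle at $T$ adaptively chosen points and then outputs a point. It may know $n,T,V,d$, $\mathbb E_P[1/p]$ and the list of logged propensities. It is not told which index was drawn. This covers SGD, Adam and Adagrad, with any batch size, momentum, averaging or regularization.

Our upper bounds use projected SGD, where $\Pi$ is the projection onto the unit ball.

> **Algorithm 1: SGD on an oracle.**
> Set $w_1=0$. For $t=1,\dots,T$, obtain a gradient $g_t$ at $w_t$ and set $w_{t+1}=\Pi(w_t-\eta g_t)$. Return $\bar w=\frac1T\sum_{t}w_t$.

With the weighting oracle this is IPS-SGD, and with the sampling oracle it is CounterSample. We use the standard inequality [21]

$$\sum_{t=1}^T\langle g_t,w_t-w^*\rangle\le\frac1{2\eta}+\frac\eta2\sum_{t=1}^T\|g_t\|^2. \tag{1}$$

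## 4 Convergence of IPS-weighted SGD

### 4.1 Convergence rate analysis

**Theorem 1.** *In the worst case over instances, the excess risk is at least*

- *(a) $\frac1{16}N^{-1/2}$ for any learner;*
- *(b) $\frac1{16}T^{-1/2}$ for any learner that evaluates $T$ losses or gradients;*
- *(c) $\frac1{16}\min\{1,\sqrt{V/T}\}$ for any optimizer with the weighting oracle.*

*Proof.* Let $(h,V')$ equal $(n,V)$, $(T,1)$ and $(T,V)$ in the three cases, and put $\beta=\frac12\min\{1,\sqrt{V'/h}\}$. Take $\mathcal Z=\{-1,0,1\}$, $f(w;\pm1)=|w\mp1|$ and $f(w;0)=0$. For an unknown sign $y$, let

$$Q(\pm1)=\tfrac14(1\pm y\beta),\qquad \rho(\pm1)=V',\qquad \rho(0)=\frac{V'}{2V'-1}.$$

Then $\mathbb E_P\rho^2\le V'$, and an output with $y\hat w\le0$ has excess risk at least $\beta/2$.

The law of the propensities does not depend on $y$. In expectation the learner sees at most $h/(2V')$ distinct logged clicks with $z_i\ne0$. Each contributes at most $3\beta^2$ to the Kullback–Leibler divergence between the cases $y=\pm1$, so the total is at most $3/8$. By Pinsker's inequality, $y\hat w\le 0$ with probability at least $1/4$ for one of the signs. ∎

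**Theorem 2.** *For $T\le n$, IPS-SGD with $\eta=1/\sqrt{VT}$ has excess risk at most $9\sqrt{V/T}$.*

*Proof.* The argument adapts [13], using the decomposition of [6]. Choose $g^*(z)\in\partial f(w^*;z)$ with $\mathbb E_Q\,g^*=0$, and set

$$D(w;z)=f(w;z)-f(w^*;z)-\langle g^*(z),w-w^*\rangle\ge0 .$$

Then $\mathbb E_QD(w;z)=R(w)-R(w^*)$ and $\mathbb E\|\frac1n\sum_i\rho_ig^*(z_i)\|\le N^{-1/2}$.

Index $i$ is not drawn before step $t$ with probability $(1-1/n)^{t-1}\ge1/e$. On that event, $w_t$ is independent of $z_i$. Since $D\ge0$,

$$\mathbb E\langle g_t,w_t-w^*\rangle\ge\mathbb E\,\frac1n\sum_i\rho_i\big(f(w_t;z_i)-f(w^*;z_i)\big)\ge\frac{\mathbb ER(w_t)-R(w^*)}{e}-\frac2{\sqrt N}.$$

By (1), the average of the left side over $t$ is at most $\sqrt{V/T}$. Jensen's inequality and $N^{-1/2}\le\sqrt{V/T}$ finish the proof. ∎

### 4.2 Discussion

When $T>n$ we stop after $n$ steps, so these theorems give the first row of the table. They confirm the hypothesis of [10] that scaling gradients causes a slowdown for every optimizer. The slowdown is a factor $V$ in the number of steps.

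## 5 Convergence of IPS-proportional sampling

### 5.1 The rate of CounterSample

**Theorem 3.** *CounterSample has excess risk at most*

$$\frac1{2\eta T}+\frac\eta2+\frac2{\sqrt N}+\min\Big\{\frac{32T}N,\;2\eta\Big(\sqrt T+\frac{16T}N\Big)\Big\}.$$

*With a suitable learning rate and stopping time, its excess risk is $O\big(N^{-1/2}+T^{-1/2}+\min\{N^{-1/3},T^{-1/4}\}\big)$.*

*Proof.* Write $\Delta_t(z)=f(w_t;z)-f(w^*;z)$, so $|\Delta_t|\le2$. We have $\mathbb E\sum_i|a_i-\rho_i/n|=\mathbb E|1-S/n|\le N^{-1/2}$. Hence (1) and symmetry give

$$\frac1T\sum_t\mathbb E[\rho_1\Delta_t(z_1)]\le\frac1{2\eta T}+\frac\eta2+\frac2{\sqrt N}.$$

Let $w'_t$ be the run on a log in which $z_1$ is replaced by an independent copy. Since $w_t'$ is independent of $z_1$,

$$\mathbb ER(w_t)-R(w^*)\le\mathbb E[\rho_1\Delta_t(z_1)]+\mathbb E\big[\rho_1\|w_t-w'_t\|\big].$$

Couple the runs so that, at each step, both draw the same index $i\ne1$ with probability $1-\max\{a_1,a_1'\}$. Let $J$ count the remaining steps. We have

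$$\max\{a_1,a_1'\}\le\frac{2(\rho_1+\rho_1')}{n-1}+\mathbf 1\Big[\sum_{i\ge2}\rho_i<\frac{n-1}2\Big].$$

By Chebyshev's inequality, $\mathbb E[\rho_1J]\le 8VT/(n-1)\le16T/N$.

We bound the distance between the runs in two ways. First, $\|w_t-w_t'\|\le2J$. Second, as in [5], a shared step increases the squared distance by at most $4\eta^2$, because subgradients are monotone. Any other step increases the distance by at most $2\eta$. By induction, $\|w_t-w'_t\|\le2\eta(\sqrt T+J)$. This proves the first claim.

Stopping after $T'=\min\{T,\lceil N^{2/3}\rceil\}$ steps with $\eta=T'^{-1/2}$ gives $O(T^{-1/2}+N^{-1/3})$. Stopping after $T'=\min\{T,\lceil N^2\rceil\}$ steps with $\eta=T'^{-3/4}$ gives $O(T^{-1/4}+N^{-1/2})$. Take the better of the two. ∎

### 5.2 No optimizer does better

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge V\ge2$ and $T\ge1$, and let $\kappa\ge2$ be an integer. For every optimizer making $T$ calls to the sampling oracle, there is an instance of dimension at most $(nT)^{C(1+\log N/\log\kappa)}$ on which its excess risk is at least*

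$$\frac{c}{\sqrt\kappa\,\ln(2NT)}\,\min\{N^{-1/3},\,T^{-1/4}\}.$$

Taking $\kappa=2$ and adding Theorems 1 and 3 gives the second row of the table, in quasi-polynomial dimension. Taking $\kappa$ to be a small power of $N$ gives polynomial dimension, with an arbitrarily small loss in the exponent.

The idea is as follows. Each useful gradient contains a small component of the optimum and a large nuisance direction. To average the nuisance out, the optimizer must obtain many such directions by extending a chain. Every extension records the drawn click in coded form.

Once all logged heavy clicks are recorded, the nuisance directions are penalized only by heavy clicks that are *absent* from the log. Averaging these out requires a longer chain. The longer chain records the next lighter class, and the process repeats. Each answer depends on the code of just one position in the chain, so the optimizer cannot recognize a click across positions.

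Sections 5.3–5.6 give the proof. We build an instance with $B=2$ and $G=11$; rescaling costs a constant factor.

### 5.3 The hard instance

Let $\Lambda=C_0\ln(2NT)$ for a sufficiently large absolute constant $C_0$, and set

$$\ell=\big\lceil\Lambda^2\max\{N^{2/3},\sqrt T\}\big\rceil,\qquad \varepsilon=\frac1{40\sqrt{\kappa\ell}}.$$

It suffices to prove a lower bound of order $\varepsilon$. If $\kappa\ell\ge N$, Theorem 1(a) provides it. Assume from now on that $\kappa\ell<N$.

**Blocks.** Let $\ell_k=\min\{\kappa^{2^k}\ell,\lceil N\Lambda\rceil\}$ for $k=0,\dots,K-1$, where $K-1$ is the first index at which $\ell_k=\lceil N\Lambda\rceil$. Let $\ell_K=T+1$. Then $2\le K\le\Lambda$ and $2^K\le4\log N/\log\kappa$.

Split the *levels* $1,\dots,L$ into consecutive blocks $I_0,\dots,I_K$ of lengths $\ell_0,\dots,\ell_K$. Write $t_k=\max I_{k-1}$.

**Clicks.** There are $K+1$ classes $\mathcal Z_1,\dots,\mathcal Z_{K+1}$, each of size $100n^2$. Class $k$ has total mass $Q_k$, spread uniformly, and normalized weight $\rho^{(k)}$. Set

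$$\rho^{(k)}=\frac{n\Lambda}{\ell_{k-1}}\ \ (k\le K),\qquad Q_k=\frac{\sqrt{\ell_k}}\ell\ \ (k<K),\qquad Q_K=\frac18 .$$

These choices satisfy:

- $\rho^{(1)}\ge\dots\ge\rho^{(K)}$ and $\rho^{(K)}\in[V/2,V]$;
- $\sum_{k<K}Q_k\le\Lambda\sqrt{2N\Lambda}/\ell\le1/8$;
- $\sqrt{\ell_k}\le\ell Q_k$ for all $1\le k\le K$.

For $1\le k<K$ we have $\sqrt{\ell_k}\le\ell_{k-1}/\sqrt\ell$, and therefore

$$\sum_{k<K}Q_k\rho^{(k)}\le n\Lambda^2\ell^{-3/2}\le V/\Lambda. \tag{2}$$

Class $k\le K$ has $P$-mass $Q_k/\rho^{(k)}\le Q_k$. The last class takes the remaining mass under both $Q$ and $P$, so $\rho^{(K+1)}\le1$. Thus $\mathbb E_P\rho^2\le V/\Lambda+V/8+1\le V$. The propensities $\rho^{(K+1)}/\rho^{(k)}$ realize these weights.

Call the log *regular* if its clicks are distinct, $n/2\le S\le2n$, and the clicks from classes below $K$ satisfy $\sum\rho_i^2\le100n^2\Lambda^2\ell^{-3/2}$. A union bound, Chebyshev's inequality, and Markov's inequality with (2) show that this holds with probability at least $0.97$.

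**Words.** Let $\Sigma$ be an alphabet of size $|\mathcal Z|$. For each level $t$, draw an independent uniform bijection $\pi_t:\mathcal Z\to\Sigma$. A *word* is a string $\sigma$ over $\Sigma$ of length at most $L$, and $\sigma^-$ is $\sigma$ without its last symbol. For $1\le k\le K$ and $|\sigma|\ge t_k$, define the *label*

$$A_k(\sigma)=\{\pi_t^{-1}(\sigma_t):t\in I_{k-1}\}\cap\mathcal Z_k .$$

Let $A_k^*$ be the set of logged clicks of class $k$, and put $A_0(\sigma)=A_0^*=\emptyset$. A word is *complete* if $A_k(\sigma)=A^*_k$ for every $k\in\{1,\dots,K\}$ with $t_k\le|\sigma|$.

**Keys.** Let $m=5T+1$. Take a Euclidean space with an orthonormal basis consisting of:

- a vector $e$;
- vectors $u_t$ and $b_{t,A}$, for each level $t$ and each $A\subseteq\mathcal Z$;
- vectors $v_{\sigma,r}$, for each nonempty word $\sigma$ and each $r\in\{1,\dots,m\}$.

For $|\sigma|=t\in I_k$, define

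$$\mathrm{key}_{\sigma,r}=\varepsilon e+u_t+b_{t,A_k(\sigma)}+v_{\sigma,r}.$$

**Scales.** Set

$$\lambda_0=\frac{\varepsilon}{200mL},\qquad\lambda_k=\frac{\lambda_{k-1}^2}{42mL},\qquad\delta=\frac{\lambda_K^2}{32}.$$

Let $\gamma_{L+1}=0$ and $\gamma_t=\gamma_{t+1}+20m\lambda_k$ for $t\in I_k$. Then $\gamma_t\le20mL\lambda_k$ on $I_k$, and $\gamma_1\le\varepsilon/10$.

**Pieces.** A click $z$ owns the following affine functions of $x$, which we call *pieces*.

1. The zero function.

2. If $z\in\mathcal Z_k$ with $k\le K$, a *test piece* for each set $A$ with $z\notin A$:
$$\ell_k^{-1/2}\sum_{t\in I_k}\langle b_{t,A},x\rangle-\delta .$$

3. For each word $\sigma$ of length $t\in I_k$, $0\le k\le K$, the *chain pieces*
$$\frac\varepsilon2+\gamma_t-\langle\mathrm{key}_{\sigma,r},x\rangle+\alpha(x)+\beta(x).$$

In a chain piece, $\alpha$ is one of:

- the constant $\lambda_k$;
- if $k\ge1$, the function $\lambda_{k-1}\langle v_{\omega,r_1}-v_{\omega,r_2},x\rangle$, for a *sponsor* word $\omega$ of length $t_k$ with $A_k(\omega)=A_k(\sigma)$.

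The term $\beta$ is one of:

- (*copy* type) $\langle v_{\sigma,r_3}-v_{\sigma,r_4},x\rangle$;
- (*append* type, allowed only if $\sigma_t=\pi_t(z)$) $\frac{\lambda_k}{32}\langle v_{\sigma^-,r_3}-v_{\sigma^-,r_4},x\rangle$, read as the constant $\lambda_0/32$ when $t=1$.

The indices $r,r_1,\dots,r_4$ range freely over $\{1,\dots,m\}$. Every piece has a gradient of norm at most $4$ and a constant term at most $1$.

Let $\mathcal P$ be a fixed ordered list of all expressions of these forms, with arbitrary words and labels. It does not depend on $\pi=(\pi_t)$, and $\ln|\mathcal P|$ is polynomial in $nT$.

**Losses.** Let $U$ be a matrix with $d$ rows, one column per basis vector, and independent $\mathcal N(0,1/d)$ entries. Define

$$f(w;z)=\max\Big\{11(\|w\|-2),\ \max_{h\text{ a piece of }z}h(U^\top w)\Big\}.$$

The first term is the *wall*. The subgradient is that of the first maximizer in the list, with the wall placed last. These losses are convex and nonnegative, and they do not depend on the log.

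### 5.4 Confining the optimizer to a span

Fix the log and the optimizer's random seed. A *script* is a sequence of $T$ elements, each a member of $\mathcal P$ or the wall. Answering the $j$th call with the value and gradient of the $j$th element determines queries $w_1,\dots,w_T$ and an output $w_{T+1}$.

Let $E_j$ be the span of the gradients, in $x$, of the pieces among the first $j-1$ elements. Let $x_j$ be the orthogonal projection of $U^\top w_j$ onto $E_j$.

**Lemma 1.** *Let $d=\lceil C_1\delta^{-2}T\ln|\mathcal P|\rceil$ for a large absolute constant $C_1$. With probability at least $0.99$ over $U$, the following hold for all gradients $g$ of members of $\mathcal P$.*

1. *$\|Ue\|\le2$, $\|Ug\|\le5$ and $|\langle Ug,Ue\rangle-\langle g,e\rangle|\le\delta$.*
2. *For every script and every $j\le T+1$ with $\|w_j\|\le4$, we have $\|x_j\|\le5$ and $|\langle g,U^\top w_j-x_j\rangle|\le\delta/3$.*

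*Proof.* We use two standard Gaussian bounds (see, e.g., [18]).

- On a fixed subspace of dimension $h$, $U$ has norm at most $1+\sqrt{h/d}+y$, except with probability $2e^{-dy^2/2}$.
- The inner product of two fixed vectors of norm at most $4$ is preserved to within $\delta$, except with probability $4e^{-\Omega(d\delta^2)}$.

These give part 1. They also show that $U$ has norm at most $5/4$ on a given $E_j$, which gives $\|x_j\|\le5$.

For a fixed script, $w_j$ depends only on the restriction of $U$ to $E_j$. The restriction to $E_j^\perp$ is independent of it. Let $g^\perp$ be the projection of $g$ onto $E_j^\perp$. Given $w_j$, the quantity $\langle g,U^\top w_j-x_j\rangle=\langle Ug^\perp,w_j\rangle$ is therefore a centered Gaussian with variance at most $256/d$.

Each event thus fails with probability $O(e^{-\Omega(d\delta^2)})$. A union bound over the $|\mathcal P|^{O(T)}$ events completes the proof. ∎

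Since $\delta^{-1}=(nT)^{O(2^K)}$, this $d$ satisfies the bound in Theorem 4.

Part 1 depends only on $U$ and makes the instance valid. The losses are $11$-Lipschitz, and the wall is the unique maximizer when $\|w\|>4$. At $x=e$, every chain piece is at most $-\varepsilon/4$ and every test piece equals $-\delta$. Hence $w^*=Ue$ has zero loss on every click.

### 5.5 An idealized run

We now define a simpler oracle, and then show that the true oracle agrees with it. Let

$$\tau_\sigma(x)=\max_{r,r'}\langle v_{\sigma,r}-v_{\sigma,r'},x\rangle,\qquad\tau_t(x)=\max_{|\sigma|=t}\tau_\sigma(x),\qquad\tau_0=1.$$

A level $t\in I_k$ is *cold* at $x$ if $\tau_t(x)\le\lambda_k$, and *warm* otherwise. The *known* words are the empty word and the words $\sigma$ of the chain pieces returned so far.

At call $j$, the *ideal oracle* finds the first cold level $t^*$ of $x_j$. It draws a logged click $z$ as the sampling oracle does, and computes the symbol $\xi=\pi_{t^*}(z)$. It then returns the first maximizer at $w_j$ among the wall and the *admissible* pieces.

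The zero function is admissible. A chain expression at a level in $I_k$ is admissible if all of the following hold:

- its key carries the label $A_k^*$;
- its $\alpha$ is constant or has a known sponsor;
- it is of copy type with $\sigma$ known, or of append type with $|\sigma|=t^*$, $\sigma^-$ known and last symbol $\xi$.

Known words are closed under prefixes, and each call adds at most one. Level $L$ therefore stays cold, so $t^*$ exists.

Write $s_t=\langle u_t,x\rangle$. Every $x\in E_j$ has the following properties, because every admissible gradient does.

- **(S1)** $\langle v_{\sigma,r},x\rangle=0$ except on at most $5T$ pairs $(\sigma,r)$, all with $\sigma$ known.
- **(S2)** For $t\in I_k$, $s_t=\sum_{|\sigma|=t,\,r}\langle v_{\sigma,r},x\rangle=\langle b_{t,A_k^*},x\rangle$, and $\langle b_{t,A},x\rangle=0$ for $A\ne A_k^*$.
- **(S3)** $\langle e,x\rangle=\varepsilon\sum_ts_t$.

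Let $n_\sigma=\max_r\big(-\langle v_{\sigma,r},x\rangle\big)$. Since $m>5T$, each word has a vanishing coordinate. Consequently,

$$0\le n_\sigma\le\tau_\sigma,\qquad|s_t|\le m\tau_t,\qquad\tau_\sigma=0\ \text{ for unknown }\sigma. \tag{3}$$

**Lemma 2.** *Suppose that all known words are complete, $x\in E_j$ and $\|x\|\le5$. Let $t^*$ be the first cold level of $x$, let $z$ be a logged click, and let $\xi=\pi_{t^*}(z)$. Then every admissible piece is a piece of $z$. At $x$, every other piece of $z$ lies at least $\delta$ below the largest piece of $z$.*

*Proof.* The first claim follows from completeness.

A test piece of $z\in\mathcal Z_k$ has $A\ne A_k^*$, since $z\in A_k^*$. It equals $-\delta$ by (S2), so it lies $\delta$ below the zero function.

For chain pieces, we subtract the common term $\varepsilon/2-\varepsilon\langle e,x\rangle$ from all values. Call a word of length $t\in I_k$, and its pieces, *good* if $A_k(\sigma)=A_k^*$, and *bad* otherwise. Note that $\tau_\sigma\le8$ for all $\sigma$.

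A good piece has value $\gamma_t-2s_t+\alpha+(\beta-\langle v_{\sigma,r},x\rangle)$. We call the last bracket its *score*. Among good pieces at one level, $\alpha$ and the score can be chosen independently. The best $\alpha$ is

$$\alpha_k=\max\{\lambda_k,\lambda_{k-1}\tau_{t_k}\}\le8\lambda_{k-1}\quad(k\ge1),\qquad\alpha_0=\lambda_0 .$$

If level $t\in I_k$ has a good word, then by (3) the best good value $H_t$ satisfies

$$0\le H_t-(\gamma_t-2s_t+\alpha_k)\le2\tau_t+\lambda_k/4. \tag{4}$$

Let $t^*\in I_{k^*}$ and $\lambda^*=\lambda_{k^*}$. Either $t^*=1$ or level $t^*-1$ is warm. So there is a known word of length $t^*-1$, and its extensions are good. By (3) and (4),

$$H_{t^*}\ge\gamma_{t^*+1}+18m\lambda^*+\alpha_{k^*}. \tag{5}$$

We now examine each kind of inadmissible chain piece.

*Bad pieces.* Here $k\ge1$, and $\sigma$, $\sigma^-$ and any sponsor are unknown. The value is thus at most $\gamma_t-s_t+\lambda_k$. One of the following cases applies.

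- $s_t\le-\lambda_k$. By (3), level $t$ has a known, hence good, word. By (4), $H_t$ exceeds the value by at least $\lambda_k$.
- $s_t\ge2\gamma_t$. The value is at most $0$, and (5) gives the gap.
- $s_t>-\lambda_k$ and $t^*\le t_k$. The value is at most $\gamma_{t^*+1}+2\lambda_k$, and (5) gives the gap.
- $s_t<2\gamma_t$ and $t^*>t_k$. Level $t_k$ is warm, so level $t$ has good words and $\alpha_k\ge\lambda_{k-1}^2\ge2\gamma_t+2\lambda_k$. By (4), $H_t$ exceeds the value by at least $\lambda_k$.

*Good pieces with an unknown sponsor.* Here $\alpha=0$. Replacing it with the constant gains $\lambda_k$.

*Good pieces at a cold level $t>t^*$.* We have $\alpha_k\le\alpha_{k^*}+8\lambda^*$. By (3) and (4), $H_t\le\gamma_{t^*+1}+3m\lambda^*+\alpha_{k^*}+8\lambda^*$, and (5) gives the gap.

*Good pieces at a warm level.* The best copy score is at least $\tau_t>\lambda_k$, while a copy piece with unknown $\sigma$ scores $0$. An append piece with word $\sigma$ scores at most $n_\sigma+\lambda_k/4$. The best copy score is at least $\max\{2n_\sigma,\lambda_k\}\ge n_\sigma+\lambda_k/2$, a gap of $\lambda_k/4$.

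*Good pieces at level $t^*$.* A copy piece with unknown $\sigma$ scores $0$, and so does an append piece with unknown $\sigma^-$. Appending $\xi$ to the best known word of length $t^*-1$ scores at least $\lambda^*\tau_{t^*-1}/32\ge\delta$.

These cases cover all inadmissible pieces. ∎

The next lemma shows that the optimizer cannot keep any click of the first $K$ classes out of its long words.

**Lemma 3.** *Fix a regular log, the seed and $U$. With probability at least $0.99$ over $\pi$ and the draws, all words known at the end of the ideal run are complete.*

*Proof.* Write $a(z)$ for the probability of drawing $z$, which is zero for unlogged clicks. Every symbol of a known word encodes a drawn click, so $A_k(\sigma)\subseteq A_k^*$. It remains to show that no logged click is missed.

Fix a target $z^*\in A_k^*$ with $1\le k\le K$. Put $a^*=a(z^*)$ and $h=\ell_{k-1}\ge\ell$. Regularity gives

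$$\frac\Lambda{2h}\le a^*\le\frac{2\Lambda}h,\qquad \max_za(z)\le\bar a:=\frac{2\Lambda}\ell,\qquad\mu:=\sum_{a(z)>a^*}a(z)^2\le\frac{400\Lambda^2}{\ell^{3/2}}.$$

Call an integer $\nu\ge1$ *harmless* if $\sum_za(z)^\nu\le2(a^*)^{\nu-1}$. The integer $1$ is harmless.

A call *visits* its level $t^*$. Call a level *plain* if the multiplicity of every symbol seen there is harmless. Call it *quiet* if it is plain and $z^*$ was never drawn there.

*Step 1: half of the levels in $I_{k-1}$ are quiet.* Generate the draws in advance, on a separate independent tape for each level. Let $q=\lfloor4T/h\rfloor$. Fewer than $h/4$ levels are visited more than $q$ times.

Call a tape *spoiled* if its first $q$ entries contain $z^*$, or contain some click at least $\nu$ times for a $\nu$ that is not harmless.

Consider such a $\nu$, and let $\mu_\nu=\sum_{a(z)>a^*}a(z)^\nu$. The clicks with $a(z)\le a^*$ contribute at most $(a^*)^{\nu-1}$ to $\sum_za(z)^\nu$. Hence $\mu_\nu>(a^*)^{\nu-1}$, and

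$$\sum_za(z)^\nu\le2\mu_\nu\le\frac{2\mu_\nu^2}{(a^*)^{\nu-1}}\le\frac{2\mu^2\bar a^{\,2\nu-4}}{(a^*)^{\nu-1}}.$$

A tape is therefore spoiled with probability at most

$$qa^*+\frac{q^2\mu^2}{a^*}\sum_{\nu\ge2}\frac2{\nu!}\Big(\frac{q\bar a^2}{a^*}\Big)^{\nu-2}.$$

Since $T\le\ell^2/\Lambda^4$, we have

$$qa^*\le\frac8{\Lambda^3},\qquad\frac{q\bar a^2}{a^*}\le\frac{32}{\Lambda^3},\qquad\frac{q^2\mu^2}{a^*}=O(\Lambda^{-5}).$$

So the probability is at most $1/8$. By Hoeffding's inequality, at most $h/4$ tapes in $I_{k-1}$ are spoiled, except with probability $e^{-h/32}$. A level with an unspoiled tape and at most $q$ visits is quiet. Thus at least $h/2$ levels are quiet.

*Step 2: a word cannot avoid $z^*$ on so many quiet levels.* Condition on the sequence of visited levels and seen symbols $(t^*_j,\xi_j)_{j\le T}$. This sequence determines the ideal run, its known words and its plain levels.

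Each $t_j^*$ is a function of the earlier symbols. The likelihood of $\pi$ is therefore $\prod_ja\big(\pi_{t_j^*}^{-1}(\xi_j)\big)$, which factors over levels. So the bijections $\pi_t$ remain independent.

Fix a known word $\sigma$ with $|\sigma|\ge t_k$, and a plain level $t\in I_{k-1}$. Let $\nu\ge1$ be the multiplicity of $\sigma_t$ at that level. Define two disjoint events:

- $X_t$: the symbol $\pi_t(z^*)$ was not seen at level $t$, that is, level $t$ is quiet;
- $Y_t$: $\pi_t(z^*)=\sigma_t$.

Given $\pi_t\in X_t$, let $z=\pi_t^{-1}(\sigma_t)$. Swapping the symbols of $z$ and $z^*$ produces a bijection $\pi'_t\in Y_t$. The likelihood of $\pi_t$ is $(a(z)/a^*)^\nu$ times that of $\pi'_t$, and the pair $(\pi_t',z)$ determines $\pi_t$. Therefore

$$\Pr(X_t)\le\Pr(Y_t)\sum_z\Big(\frac{a(z)}{a^*}\Big)^\nu\le\frac2{a^*}\Pr(Y_t).$$

It follows that

$$\mathbb E\Big[\mathbf 1_{Y_t^c}\,(1+a^*/2)^{\mathbf 1_{X_t}}\Big]=1-\Pr(Y_t)+\frac{a^*}2\Pr(X_t)\le1 .$$

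Multiply over the plain levels of $I_{k-1}$ and apply Markov's inequality. The probability that $z^*\notin A_k(\sigma)$ while at least $h/2$ levels are quiet is at most

$$(1+a^*/2)^{-h/2}\le e^{-a^*h/8}\le e^{-\Lambda/16}.$$

*Step 3: union bound.* Every target has $a^*\ge1/(4N)$, so there are at most $4N$ targets. There are at most $T$ nonempty known words. The total failure probability is at most $4N(e^{-\ell/32}+Te^{-\Lambda/16})\le0.01$. ∎

### 5.6 Proof of Theorem 4

Run the true and the ideal oracle with the same seed and the same draws. With probability at least $0.95$, the log is regular and the conclusions of Lemmas 1 and 3 hold. We work on this event.

The two runs coincide, by induction on the calls. If $\|w_j\|>4$, both oracles return the wall. Otherwise, Lemma 2 puts every inadmissible piece at least $\delta$ below the top piece at $x_j$. By Lemma 1, moving from $x_j$ to $U^\top w_j$ changes each value by at most $\delta/3$. So the true maximizer is admissible or is the wall, and both oracles break ties alike.

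Suppose that the output $\hat w=w_{T+1}$ has $R(\hat w)\le\varepsilon/8$. The wall forces $\|\hat w\|\le4$. Let $x=x_{T+1}$, so that $\|x\|\le5$. Note that $\delta<\varepsilon/8$.

No known word reaches level $L$. A copy piece at that level, which every click owns, gives

$$R(\hat w)\ge\frac\varepsilon2-\varepsilon\langle e,x\rangle-\delta. \tag{6}$$

For $1\le k\le K$, let $J_k=\max\{0,\ \ell_k^{-1/2}\sum_{t\in I_k}s_t\}$. At least half of class $k$ is unlogged, and each unlogged click of that class owns the test piece with $A=A_k^*$. By (S2), its loss is at least $J_k-2\delta$. Since all losses are nonnegative,

$$\sum_{k=1}^KQ_kJ_k\le2R(\hat w)+2\delta\le\frac\varepsilon2.$$

Now apply (S3). We use the Cauchy–Schwarz inequality on block $I_0$, and $\sqrt{\ell_k}\le\ell Q_k$ on the other blocks:

$$\langle e,x\rangle\le\varepsilon\Big(5\sqrt{\kappa\ell}+\ell\sum_{k=1}^KQ_kJ_k\Big)\le\frac18+\frac{\varepsilon^2\ell}2<\frac14 .$$

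Then (6) gives $R(\hat w)>\varepsilon/8$, a contradiction.

Thus, with probability at least $0.95$, the instance is valid and $R(\hat w)>\varepsilon/8$. By averaging, there is a fixed valid pair $(U,\pi)$ for which $R(\hat w)>\varepsilon/8$ with probability at least $0.95$ over the log, the draws and the seed. Since $R\ge0=R(w^*)$, the excess risk on this instance is at least $\varepsilon/9$. ∎

### 5.7 Discussion

Theorem 4 concerns the class of losses and the oracle analyzed in [10]. Its scope has two limits.

First, the hard loss is a maximum of very many affine functions and a norm term. It is not the pairwise hinge loss of a linear ranker with bounded features, which enjoys uniform convergence. The theorem therefore does not contradict the experiments in [10].

Second, the optimizer sees only losses and gradients, and evaluates each drawn click at one point. An optimizer that is also told the weight of the drawn click can undo the sampling. The next section puts that information to use.

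## 6 Improved convergence with thresholded sampling

### 6.1 Sampling light clicks and weighting heavy ones

Sampling saves work by skipping light clicks, and it does harm by repeating heavy ones. The classical threshold rule of [8, 14] keeps the first effect and removes the second.

> **Algorithm 2: SGD with thresholded sampling.**
> Set $\theta=2n/T$, $\eta=1/\sqrt{n(V+\theta)}$ and $w_1=0$. For $i=1,\dots,n$:
> 1. With probability $\min\{1,\rho_i/\theta\}$, set $g_i=\max\{\rho_i,\theta\}\nabla f(w_i;z_i)$. Otherwise set $g_i=0$.
> 2. Set $w_{i+1}=\Pi(w_i-\eta g_i)$.
>
> Return $\frac1n\sum_iw_i$. If more than $T$ gradients would be needed, stop and return $0$.

### 6.2 Convergence rate

**Theorem 5.** *Algorithm 2 evaluates at most $T$ gradients and has excess risk at most $\sqrt{1/N+2/T}+e^{-T/6}$.*

*Proof.* First ignore the budget. The iterate $w_i$ is independent of $z_i$, so $\mathbb E[g_i\mid w_i]=\mathbb E_Q\nabla f(w_i;z)$ is a subgradient of $R$. Also,

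$$\mathbb E\|g_i\|^2\le\mathbb E_P[\rho\max\{\rho,\theta\}]\le V+\theta .$$

By (1), the excess risk is at most $\sqrt{(V+\theta)/n}=\sqrt{1/N+2/T}$.

The number of evaluations is binomial with mean at most $T/2$. By the Chernoff bound it exceeds $T$ with probability at most $e^{-T/6}$. In that case the output $0$ has excess risk at most $1$. ∎

With Theorem 1(a) and (b), this gives the last row of the table.

### 6.3 Illustrative example

Take $V=2$, so that the weights have very little variance. Up to logarithms, the optimal worst-case errors are:

| Budget $T$ | $n^{2/3}$ | $n$ | $n^{4/3}$ | $n^2$ |
|---|---|---|---|---|
| Weighting | $n^{-1/3}$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| Sampling | $n^{-1/3}$ | $n^{-1/3}$ | $n^{-1/3}$ | $n^{-1/2}$ |

Between $n^{2/3}$ and $n^{4/3}$ steps, no optimizer on the resampled stream improves on the rate $n^{-1/3}$. It needs about $n^2$ steps to reach the error that IPS-SGD reaches in $n$.

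## 7 Conclusion

We have determined how IPS weights govern convergence on unseen data for convex Lipschitz losses. Weighting costs a factor $V$ in the number of steps. Proportional sampling removes this factor early in training. After that, it costs every optimizer either a factor $1/\varepsilon$ in clicks or a factor $1/\varepsilon^2$ in steps, up to logarithms. Thresholded sampling avoids both costs.

Several questions remain. First, our nearly tight bound uses quasi-polynomial dimension, and the smallest dimension in which it holds is unknown. Second, our rates are worst-case over weight distributions with a given second moment, and a tight rate for each individual distribution would be more informative. Finally, the construction relies on nonsmooth losses with many pieces. It would be useful to know which structured ranking losses show the same reversal.
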